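\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\MGT{M^{\textrm{GT}}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\I{\mathbb{I}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Largest Bayes Risks of Dirichlet, Independent-Weight and Count-Blind Priors for Missing Mass Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax squared error for estimating the missing mass of $n$ samples is known to be asymptotic to $0.6080\ldots/n$. Rajaraman, Thangaraj and Suresh obtained the lower bound $4/(27n)+o(1/n)$ from a Dirichlet prior and suggested that optimizing the prior could improve it considerably. Here the largest Bayes risk is determined for three classes of priors, whose parameters may depend on $n$. No Dirichlet prior exceeds $4/(27n)$. Over all priors that normalize independent weights, the supremum is asymptotic to $C/n$, where $C$ has an explicit variational formula and $0.3042\le C\le0.32$. Over all priors whose Bayes estimator depends only on the set of symbols seen, it is asymptotic to $0.5700\ldots/n$. In particular, neither normalized completely random measures nor Gibbs-type priors can be asymptotically least favorable. Adding one common random variable to independent weights is enough to reach the minimax constant.
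\end{abstract}

\section{Introduction}

The missing mass of a sample is the probability that one more draw produces a new symbol. It is estimated in ecology and language modeling, either by the Good-Turing rule~\cite{Good} or by a posterior mean under a prior on the unknown distribution~\cite{Arbel}. Priors are also the standard tool for proving that no estimator can do better. We study how large a lower bound the usual priors are able to prove.

Let $X^n=(X_1,\ldots,X_n)$ be independent draws from a discrete distribution $p$, and let $N_u$ count the occurrences of the symbol $u$. Write
\[
S\triangleq\{u:N_u\ge1\},\qquad \Phi_j\triangleq\sum_u\I(N_u=j),\qquad M_0\triangleq1-p(S).
\]
Thus $M_0$ is the missing mass. We call $\Phi=(\Phi_1,\Phi_2,\ldots)$ the profile. An estimator $\hat M_0(X^n)$ has risk $R_n(\hat M_0,p)\triangleq\E_p(\hat M_0-M_0)^2$, and the minimax risk is $R_n^*\triangleq\inf_{\hat M_0}\sup_pR_n(\hat M_0,p)$. Every prior $\pi$ on $p$ gives the bound
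\[
R_n^*\ge B_n(\pi)\triangleq\E[\var(M_0\mid X^n)].
\]
Our aim is to find the supremum of the Bayes risk $B_n(\pi)$ over each of the following classes.
\begin{itemize}
\item $\mathcal D$: \emph{Dirichlet priors}, with any alphabet size and any parameter vector.
\item $\mathcal I$: \emph{independent-weight priors}. Here $p(u)=W_u/T$, where the countably many weights $W_u\ge0$ are independent and $T=\sum_uW_u\in(0,\infty)$ almost surely. Their laws are arbitrary and need not be equal.
\item $\mathcal S_n$: \emph{count-blind priors}. Here $\E[M_0\mid X^n]$ is a function of $S$, so it may depend on which symbols occur but not on how often.
\end{itemize}

Both $\mathcal I$ and $\mathcal S_n$ contain $\mathcal D$. They also cover the two main extensions of the Dirichlet process in Bayesian nonparametrics. Normalized completely random measures~\cite{RLP} are limits of priors in $\mathcal I$. Gibbs-type priors, such as the Pitman-Yor process, belong to $\mathcal S_n$, since their probability of a new symbol depends only on $n$ and $|S|$~\cite{DeBlasi}.

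\subsection{Priors and previous results}

Rajaraman, Thangaraj and Suresh~\cite{RTS} proved that $R_n^*$ has order $1/n$. They obtained the constant $4/27$ from one family of symmetric Dirichlet priors, and the constant $1/4$ from a reduction to estimating a single probability. They expected the Dirichlet approach to gain from further optimization, and asked which priors give better bounds.

Acharya, Bao, Kang and Sun~\cite{ABKS} showed that the minimax risk over uniform distributions with unknown finite support is $(K_1+o(1))/n$ (see also~\cite[Thm.~3.1]{YY}), where
\begin{equation}
K_1\triangleq\max_{\lambda>0}U(\lambda)=0.5700\ldots,\qquad
U(\lambda)\triangleq\frac{\lambda e^{-\lambda}(1-e^{-\lambda})^2}{1-(1+\lambda)e^{-\lambda}}.\label{eq:K1}
\end{equation}
Yi and You~\cite{YY} recently proved that $R_n^*=(K+o(1))/n$, where
\[
K\triangleq\max_{\lambda>0}\left[(1+\lambda)e^{-\lambda}-e^{-2\lambda}\right]=0.6080\ldots
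\]
is the worst-case constant of the Good-Turing estimator $\MGT\triangleq\Phi_1/n$~\cite{ABKS,Skorski}. Their proof draws weights from a mixing law and varies that law in more and more directions. Zhang~\cite{Zhang} had earlier shown that $\MGT$ is efficient in Poisson mixtures with an unknown mixing law. Posterior inference for $M_0$ under a fixed Gibbs-type prior is developed in~\cite{Arbel}. We know of no earlier upper bound below $K$ for the classes $\mathcal I$ and $\mathcal S_n$.

We need one formula from this literature. For a measure $Q$ on $[0,\infty)$ of total mass at most one, let
\[
f_j(Q)\triangleq\int\frac{e^{-\lambda}\lambda^{j-1}}{j!}\,Q(d\lambda),\qquad j\ge1,
\]
and let $\mathcal F$ be the set of all sequences $f(Q)$. The integrands vanish at infinity, so $\mathcal F$ is compact under coordinatewise convergence. Put $Q_p\triangleq\sum_up(u)\delta_{np(u)}$. By~\cite[Thm.~3]{RTS}, in the form given in~\cite[Thm.~2]{Skorski},
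\begin{equation}
nR_n(\MGT,p)=V(f(Q_p))+o(1),\qquad V(f)\triangleq2f_2+f_1-f_1^2,\label{eq:GT}
\end{equation}
uniformly in $p$. For each $j$ we also have
\begin{equation}
\sup_p\E_p\left(\Phi_j/n-f_j(Q_p)\right)^2\to0,\label{eq:LLN}
\end{equation}
by Poisson approximation of the mean and the Efron-Stein bound $\var_p(\Phi_j)\le2n$.

\subsection{New results}

We begin with a short observation. Theorem~\ref{thm:dir} shows that the parameters chosen in~\cite{RTS} are already asymptotically optimal:
\[
\sup_{\pi\in\mathcal D}B_n(\pi)=\max_{0\le m\le1}\frac{m(1-m)^2}{n+1-m}\le\frac4{27n}.
\]

A Dirichlet vector is obtained by normalizing independent gamma weights. Our main result determines what is gained by allowing all other laws. For a sequence $f$, with the convention $0/0=0$, define
\begin{equation}
d_j\triangleq jf_j-(j+1)f_{j+1},\qquad J(f)\triangleq\sum_{j\ge1}\frac{d_j^2}{f_j},\qquad
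H(f)\triangleq2f_2-f_1^2+\frac{d_1^2}{J(f)},\label{eq:H}
\end{equation}
and let $C\triangleq\sup_{f\in\mathcal F}H(f)$. Theorem~\ref{thm:ind} states that
\[
\sup_{\pi\in\mathcal I}B_n(\pi)=\frac Cn+o\left(\frac1n\right),\qquad0.3042\le C\le0.32 .
\]
Hence independent weights give only about half of the minimax risk. Both constants of~\cite{RTS} are values of $H$. The exponential law $Q$ with rate $c$ gives their expression $c/(c+1)^3$, and $Q=\frac12\delta_0$ gives $1/4$.

Independence is essential here, and the result does not extend to mixtures of priors in $\mathcal I$. Theorem~\ref{thm:floor} shows that adding a single common random variable to the weights raises the constant from $C$ to $K$.

Finally, Theorem~\ref{thm:blind} states that
\[
\sup_{\pi\in\mathcal S_n}B_n(\pi)=\frac{K_1}n+o\left(\frac1n\right).
\]
The lower bound in this statement follows from~\cite{ABKS}. The new part is that no count-blind prior does better than mixtures of uniform distributions.

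Sections~\ref{sec:dir}, \ref{sec:ind} and~\ref{sec:blind} treat the three classes in turn.

\section{Risk of Dirichlet Priors}
\label{sec:dir}

Let the parameters be $\alpha_u>0$, with $a=\sum_u\alpha_u$ and $a_0=\sum_{u\notin S}\alpha_u$. The posterior law of $M_0$ is $\mathrm{Beta}(a_0,a+n-a_0)$. Its mean $m=a_0/(a+n)$ is at most $a/(a+n)$, so $a+n\ge n/(1-m)$. For every sample, therefore,
\[
\var(M_0\mid X^n)=\frac{m(1-m)}{a+n+1}\le\frac{m(1-m)^2}{n+1-m}.
\]
If there are $k$ symbols with $\alpha_u=a/k$, then $a-na/k\le a_0\le a$. As $k\to\infty$ the inequality becomes an equality with $m=a/(a+n)$, which can be any number in $(0,1)$. Since $\max_mm(1-m)^2=4/27$, we have the following.

\begin{theorem}
\label{thm:dir}
For every $n\ge1$,
\[
\frac4{27(n+1)}\le\sup_{\pi\in\mathcal D}B_n(\pi)=\max_{0\le m\le1}\frac{m(1-m)^2}{n+1-m}\le\frac4{27n}.
\]
\end{theorem}

\section{Risk of Independent-Weight Priors}
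\label{sec:ind}

We work with $\bar B_n\triangleq\E[\var(M_0\mid\Phi)]$, the least average risk of an estimator that uses only the profile. Always $B_n\le\bar B_n$. By symmetry, equality holds for exchangeable weights on a finite alphabet.

It is convenient to allow $p=\mu/T$, where $\mu$ is a random measure on $[0,1)$ with total mass $T\in(0,\infty)$. Such a prior can be discretized by using the masses of the $2^l$ dyadic intervals of length $2^{-l}$ as weights. Fix $n$ and let $l\to\infty$. Almost surely, the discretized profile is eventually equal to $\Phi$, and the discretized missing mass tends to $M_0$. There are finitely many profiles, so
\begin{equation}
\bar B_n(\text{$l$-th discretization of }\mu)\to\bar B_n(\mu).\label{eq:cells}
\end{equation}
If $\mu$ is completely random, meaning that disjoint sets have independent masses, then its discretizations are in $\mathcal I$.

Both bounds use a Poisson clock. Given the weights, let symbols arrive at rate $T$, each drawn from $p$. Let $X^n$ be the first $n$ arrivals and $\tau$ the time of the $n$-th. Then
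\[
\Gamma\triangleq\tau T
\]
has the $\mathrm{Gamma}(n,1)$ law, and is independent of the weights and $X^n$ jointly. The variable $\tau$ is the latent variable of James, Lijoi and Pr\"unster~\cite{JLP}.

\subsection{Upper bound on risk}

Take any sequence $\pi_n\in\mathcal I$. We show that $\limsup n\bar B_n(\pi_n)\le C$, and for this purpose we may pass to subsequences freely. The idea is that, under independence, the prior and $|S|$ predict the relevant part of the profile to within $O(\sqrt n)$. The prediction error is correlated with the error of $\MGT$ and can be used to correct it.

Let $D_j(t)$ be the number of symbols that have arrived at least $j$ times by time $t$, and let $\kappa_j(t)=\E D_j(t)/n$. These means are finite, since $T<\infty$ and independence imply $\sum_u\E\min(W_u,1)<\infty$. The function $\kappa_1$ is continuous and strictly increasing, with $\kappa_1(0)=0$. Let $t(x)$ be its inverse, with $t(x)=\infty$ for $x\ge\kappa_1(\infty)$. For $x\in[0,2]$, define
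\[
\phi_j(x)=(\kappa_j-\kappa_{j+1})(t(x)),\qquad Y_j(x)=\frac{D_j(t(x))-n\kappa_j(t(x))}{\sqrt n}.
\]
The functions $\phi_j$ are continuous and vanish where $t(x)\in\{0,\infty\}$. Elsewhere $\phi_1>0$ and $\sum_j\phi_j(x)=x$, and the identity $t\kappa_j'(t)=j(\kappa_j-\kappa_{j+1})(t)$ gives
\begin{equation}
\phi_j'=\frac{j\phi_j-(j+1)\phi_{j+1}}{\phi_1}.\label{eq:ode}
\end{equation}

In particular, $\phi_1^2$ is $8$-Lipschitz on $[0,2]$. By the Arzel\`a-Ascoli theorem, we may assume that $\phi_1$ converges uniformly to a function $\bar\phi_1$. Let
\[
\mathcal O=\{x\in(0,2):\bar\phi_1(x)>0\}.
\]
By~\eqref{eq:ode} and a diagonal argument, we may also assume that $\phi_j\to\bar\phi_j$ and $\phi_j'\to\bar\phi_j'$ uniformly on compact subsets of $\mathcal O$, for every $j$. Finally, put $\hat x=|S|/n$ and $\xi=\kappa_1(\tau)$. We may assume that $(\hat x,\Phi/n)$ converges in law in $[0,1]^{\mathbb N}$. Let $\rho$ be the limit law of $\hat x$.

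\begin{lemma}
\label{lem:tight}
For each $j$, $\sup_x|Y_j(x)|$ is bounded in probability, and $Y_j$ is asymptotically equicontinuous in probability on compact intervals in $\mathcal O$. With probability tending to one, $\xi\le3/2$ and
\begin{equation}
\hat x-\xi=\frac{Y_1(\xi)}{\sqrt n},\qquad\frac{\Phi_j}n-\phi_j(\xi)=\frac{(Y_j-Y_{j+1})(\xi)}{\sqrt n}.\label{eq:stop}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The $j$-th arrival times of different symbols are independent, and their laws have no finite atoms. Index the process $(D_j-n\kappa_j)/\sqrt n$ by the value of $\kappa_j$, which stays in $[0,2]$ up to time $t(2)$.

Consider two adjacent intervals of lengths $l_1,l_2$. Let $a_u,b_u$ be the probabilities that the $j$-th arrival of $u$ falls in each. The two increments have variances at most $l_1$ and $l_2$. Expanding and using independence, the expected product of their squares is at most
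\[
n^{-2}\Big(3\sum_ua_ub_u+3\sum_{u\ne v}a_ub_v\Big)=3l_1l_2.
\]
Chentsov's criterion~\cite[Sec.~13]{Billingsley} gives tightness. The jumps have size $n^{-1/2}$, so all limit processes are continuous. On a compact interval in $\mathcal O$, the map $x\mapsto\kappa_j(t(x))$ has derivative $j\phi_j/\phi_1$, which is bounded uniformly for large $n$. This proves the first sentence.

If $\xi>3/2$, then $D_1(t(3/2))\le n$, so $Y_1(3/2)\le-\sqrt n/2$. This event has probability tending to zero. Equation~\eqref{eq:stop} holds because $t(\xi)=\tau$.
\end{IEEEproof}

We now build the correction. For a finitely supported sequence $g=(g_1,g_2,\ldots)$, define the statistic
\[
y_g=\frac1{\sqrt n}\sum_jg_j\big(\Phi_j-n\phi_j(\hat x)\big)
\]
and the following continuous functions on $\mathcal O$:
\[
\beta_g=\sum_jg_j\bar\phi_j',\qquad q_g(x)=\sum_j\bar\phi_j(x)\big(g_j^2-2g_j\beta_g(x)\big)+x\beta_g(x)^2.
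\]
For $A>0$, let $\psi_A$ be a bounded function with bounded second derivative such that $\psi_A(y)=y$ on $[-A,A]$ and $|\psi_A'|\le1$.

\begin{lemma}
\label{lem:gain}
Let $\omega$ be a Lipschitz function with values in $[0,1]$, supported in a compact interval $I\subset\mathcal O$. Let $Z=\omega(\hat x)\psi_A(y_g)$. Then
\begin{gather}
\limsup_n\E\big[\omega(\hat x)\psi_A(y_g)^2\big]\le\int\omega q_g\,d\rho,\label{eq:square}\\
\lim_{A\to\infty}\limsup_n\left|\sqrt n\,\E\big[(\MGT-M_0)Z\big]-\int\omega\bar\phi_1(g_1-\beta_g)\,d\rho\right|=0.\label{eq:cross}
\end{gather}
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:tight} and the mean value theorem, on the event $\hat x\in I$,
\begin{equation}
y_g=Y(\hat x)+o_P(1),\qquad Y\triangleq\sum_jg_j(Y_j-Y_{j+1})-\beta_gY_1.\label{eq:lin}
\end{equation}
In particular, $y_g$ is bounded in probability on this event.

\emph{Proof of~\eqref{eq:square}.} Fix $x_0\in I$ and let $t_0=t(x_0)$. A symbol with count $j\ge1$ at time $t_0$ contributes $(g_j-\beta_g(x_0))/\sqrt n$ to $Y(x_0)$ before centering, and an unseen symbol contributes zero. Thus $Y(x_0)=\sum_u\zeta_u$, where the pairs $(\zeta_u,W_u)$ are independent, $\E\zeta_u=0$ and $|\zeta_u|\le c_1/\sqrt n$. Bounding variances by uncentered second moments,
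\[
\E Y(x_0)^2\le\sum_{j\ge1}\phi_j(x_0)\big(g_j-\beta_g(x_0)\big)^2\to q_g(x_0).
\]

The total weight need not concentrate, so we must check that it is asymptotically independent of $Y(x_0)$. Let $\Theta=t_0T/n$. For an integer $l\ge0$, put $e_u=e^{-lt_0W_u/n}$ and $a_u=1-\E e_u$. For real $\theta$,
\[
\big|\E[e^{i\theta\zeta_u}e_u]-\E e^{i\theta\zeta_u}\,\E e_u\big|\le2c_1|\theta|a_u/\sqrt n,
\]
and each of the two terms on the left has modulus at most $1-a_u$. Telescoping the products over $u$ gives
\[
\big|\E[e^{i\theta Y(x_0)}e^{-l\Theta}]-\E e^{i\theta Y(x_0)}\,\E e^{-l\Theta}\big|
\le\frac{2c_1|\theta|}{\sqrt n}\sum_ua_u\prod_{v\ne u}(1-a_v)\le\frac{2c_1|\theta|}{\sqrt n}.
\]
The last step holds because the sum is the probability that exactly one of a family of independent events occurs. Hence every limit law of $(Y(x_0),e^{-\Theta})$ has independent coordinates.

On $I$, the derivative of $\log t(x)$ is $1/\phi_1$, which converges uniformly to $1/\bar\phi_1$. So the functions $z\mapsto\omega(\kappa_1(t_0/z))$ converge uniformly to a continuous function $h$ with compact support in $(0,\infty)$. Since $\tau=t_0(\Gamma/n)/\Theta$ and $\Gamma/n\to1$, we get $\omega(\hat x)=h(\Theta)+o_P(1)$. Asymptotic independence now gives
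\[
\limsup_n\E\big[\omega(\hat x)\psi_A(Y(x_0))^2\big]\le q_g(x_0)\int\omega\,d\rho.
\]
Split $\omega$ into finitely many nonnegative continuous pieces with supports of length at most $\eta$. Apply the last bound to each piece, with $x_0$ in its support, and add. As $\eta\to0$, \eqref{eq:square} follows from~\eqref{eq:lin}, the equicontinuity of $Y$ and the continuity of $q_g$.

\emph{Proof of~\eqref{eq:cross}.} We use the leave-one-out argument of Robbins~\cite{Robbins}. Let $Z^{(i)}$ be the value of $Z$ after $X_i$ is replaced by a symbol different from all the others. Then $Z^{(n)}$ depends only on $X^{n-1}$, and equals $Z$ when $X_n$ is new. By symmetry,
\[
\E[\MGT Z]=\E\big[\I(X_n\text{ is new})Z^{(n)}\big]=\E\big[M_0(X^{n-1})Z^{(n)}\big].
\]
Given $p$, the nonnegative difference $M_0(X^{n-1})-M_0(X^n)$ has mean $\sum_up(u)^2(1-p(u))^{n-1}\le1/n$. Since $Z$ is bounded, symmetry again gives
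\begin{equation}
\E\big[(\MGT-M_0)Z\big]=\E\Big[M_0\cdot\frac1n\sum_i(Z^{(i)}-Z)\Big]+O(1/n).\label{eq:loo}
\end{equation}

A replacement changes $|S|$ and each $\Phi_j$ by at most two. Averaged over $i$, the change in $|S|$ is $1-\Phi_1/n$, and the change in $\Phi_j$ is $\I(j=1)-(j\Phi_j-(j+1)\Phi_{j+1})/n$. Taylor's formula therefore gives, uniformly over samples,
\[
\frac1{\sqrt n}\sum_i(Z^{(i)}-Z)=\omega(\hat x)\psi_A'(y_g)\bigg[g_1-\sum_jg_j\frac{j\Phi_j-(j+1)\Phi_{j+1}}n-\beta_g(\hat x)\Big(1-\frac{\Phi_1}n\Big)\bigg]+o(1).
\]
On the event $\hat x\in I$ the bracket is bounded, and by~\eqref{eq:ode} and~\eqref{eq:stop} it equals $g_1-\beta_g(\hat x)+o_P(1)$. Also $M_0=\bar\phi_1(\hat x)+o_P(1)$, by~\eqref{eq:GT} and~\eqref{eq:stop}. Substitute these in~\eqref{eq:loo}. Since $\psi_A'(y_g)=1$ for $|y_g|\le A$, and $y_g$ is bounded in probability on this event, \eqref{eq:cross} follows.
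\end{IEEEproof}

\begin{lemma}
\label{lem:upper}
$\limsup_n\,n\sup_{\pi\in\mathcal I}\bar B_n(\pi)\le C$.
\end{lemma}
\begin{IEEEproof}
Let $(x,f)$ have the limit law of $(\hat x,\Phi/n)$. By~\eqref{eq:LLN} and compactness, $f\in\mathcal F$ almost surely. By~\eqref{eq:stop}, $f=\bar\phi(x)$ when $x\in\mathcal O$. When $x\notin\mathcal O$ we have $f_1=\bar\phi_1(x)=0$, which forces $f=0$. By~\eqref{eq:GT} and~\eqref{eq:LLN},
\[
n\,\E(\MGT-M_0)^2\to\int_{\mathcal O}V(\bar\phi)\,d\rho.
\]

Fix $\epsilon>0$. Choose a compact set $E\subset\mathcal O$ on which $\bar\phi\in\mathcal F$, with $\rho(\mathcal O\setminus E)\le\epsilon$. For $x\in E$, let $f=\bar\phi(x)$ and $J_r=\sum_{j\le r}d_j^2/f_j$. Since $\sum_jd_j=f_1>0$, we have $J_r>0$ for large $r$. Take
\[
g_j=\I(j=1)-\frac{d_1d_j}{f_jJ_r}\,\I(j\le r).
\]
Then $\sum_jg_jd_j=0$, so $\beta_g(x)=0$ by~\eqref{eq:ode}. At the point $x$,
\[
G_g\triangleq2\bar\phi_1(g_1-\beta_g)-q_g=2f_1g_1-\sum_jf_jg_j^2=f_1-\frac{d_1^2}{J_r}.
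\]
As $r\to\infty$ this tends to $V(f)-H(f)\ge V(f)-C$. So for large $r$, the inequality $G_g>V(\bar\phi)-C-\epsilon$ holds at $x$, and by continuity on an interval around $x$.

Cover $E$ by finitely many such intervals, with sequences $g^i$. Choose Lipschitz functions $\omega_i\ge0$, compactly supported in these intervals, with $\sum_i\omega_i\le1$ everywhere and equality on $E$. Consider the estimator
\[
\hat M_0=\MGT-\frac1{\sqrt n}\sum_i\omega_i(\hat x)\psi_A(y_{g^i}),
\]
which depends on the sample only through $\Phi$. The square of the sum is at most $\sum_i\omega_i(\hat x)\psi_A(y_{g^i})^2$. For large $A$, Lemma~\ref{lem:gain} gives
\[
\limsup_nn\,\E(\hat M_0-M_0)^2\le\int_{\mathcal O}V(\bar\phi)\,d\rho-\sum_i\int\omega_iG_{g^i}\,d\rho+\epsilon\le C+3\epsilon,
\]
where we used $V\le1$ on $\mathcal F$.
\end{IEEEproof}

\subsection{Lower bound on the largest risk}

Let $Q$ be a probability measure on $[0,\infty)$. Define the completely random measure
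\[
\mu_Q=nQ(\{0\})\,\mathrm{Leb}+\sum_iw_i\delta_{z_i},
\]
where $(w_i,z_i)$ is a Poisson process on $(0,\infty)\times[0,1)$ with intensity $nw^{-1}Q(dw)\,dz$. For $t>0$ put
\[
f_j(t)=\int\frac{e^{-t\lambda}t^j\lambda^{j-1}}{j!}\,Q(d\lambda),\qquad d_1(t)=f_1(t)-2f_2(t)=tf_1'(t).
\]

Given $\mu_Q$, the density of $\tau$ at $t$ is $n/t$ times the probability of exactly $n$ arrivals in $[0,t]$. Conditioning on $\tau=t$ and $\Phi$ is therefore the same as observing the profile $\Phi$ at the fixed time $t$. At a fixed time, the marking theorem splits the atoms into independent Poisson processes according to their counts. The Lebesgue part adds independent singletons of weight zero. So, given $\tau=t$ and $\Phi$, the following variables are independent.
\begin{itemize}
\item The scaled unseen weight $L\triangleq\Gamma M_0$, which has mean $nf_1(t)$ and variance $2nf_2(t)$.
\item The scaled weights $tw$ of the observed symbols. For a symbol with count $j$, the law of $w$ is proportional to $e^{-tw}w^{j-1}Q(dw)$. Thus $tw$ has mean $(j+1)f_{j+1}(t)/f_j(t)$, and its variance $s_j(t)$ is continuous in $t$.
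\end{itemize}
These variables add up to $\Gamma$. Indices with $f_j=0$ are omitted below.

\begin{lemma}
\label{lem:lower}
If $Q$ is a probability measure with $Q(\{0\})>0$, then $\liminf_nn\bar B_n(\mu_Q)\ge H(f(Q))$.
\end{lemma}
\begin{IEEEproof}
The total mass $T$ is a sum of $n$ independent copies of a variable with mean one, so $\tau\to1$ in probability. The law of large numbers for the monotone counts $D_j(t)$ then gives $\Phi_j/n\to f_j(1)$ in probability. The variable $\tau\le\Gamma/(nQ(\{0\}))$ has bounded moments of every order, and $f_1(t),2f_2(t)\le t$. Hence the means of $f_1(\tau)^2$, $f_2(\tau)$ and $d_1(\tau)$ tend to the values at $t=1$, which we write without an argument.

Since $\Gamma$ is independent of $(M_0,\Phi)$, we have $\E\var(L\mid\Phi)=n^2\bar B_n+n\E M_0^2$. Conditioning also on $\tau$ gives the exact formula
\begin{equation}
n\bar B_n=\frac1n\E\var(L\mid\Phi)-\E M_0^2=2\E f_2(\tau)-\E M_0^2+n\,\E\var(f_1(\tau)\mid\Phi).\label{eq:exact}
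\end{equation}
Here $\E M_0^2\to f_1^2$, because $n(n+1)\E M_0^2=\E L^2=n^2\E f_1(\tau)^2+2n\E f_2(\tau)$.

We bound the last term of~\eqref{eq:exact} by a Bayesian Cram\'er-Rao argument. Let $\Xi=\E[\Gamma-n\mid\Phi,\tau]$, so that $\E[\Xi\mid\Phi]=0$. Integration by parts in $\Gamma$, with $T$ fixed, gives
\[
\E[\Xi f_1(\tau)]=\E[(\Gamma-n)f_1(\Gamma/T)]=\E d_1(\tau).
\]
By the Cauchy-Schwarz inequality,
\begin{equation}
\E\var(f_1(\tau)\mid\Phi)\ge(\E d_1(\tau))^2/\E\Xi^2.\label{eq:CS}
\end{equation}
Next, $\E\Xi^2=n-\E\var(\Gamma\mid\Phi,\tau)=n-\E[2nf_2(\tau)+\sum_j\Phi_js_j(\tau)]$. Fatou's lemma gives
\[
\limsup_n\frac{\E\Xi^2}n\le1-2f_2-\sum_jf_js_j=J(f).
\]
For the equality, integrate the identity $\sum_{j\ge0}(j-\lambda)^2e^{-\lambda}\lambda^{j-1}/j!=1$ against $Q$. The term $j=0$ gives $2f_2$, and each term $j\ge1$ gives $d_j^2/f_j+f_js_j$. The lemma follows from~\eqref{eq:exact} and~\eqref{eq:CS}.
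\end{IEEEproof}

The restrictions on $Q$ do not lower the supremum of $H$. Let $Q_0$ have mass $w\in(0,1]$, and let $G_\ell$ have density $\lambda\ell^{-2}e^{-\lambda/\ell}$. With $q=\ell/(1+\ell)$, we have $f_j(G_\ell)=(1-q)q^j/\ell$ and $d_j/f_j=(j-\ell)/(1+\ell)$. The variance of the geometric law then gives $J(f(G_\ell))\le1/(1+\ell)$. Take
\[
Q=(1-\epsilon)\big(Q_0+(1-w)G_\ell\big)+\epsilon\delta_0.
\]
The functional $J$ is convex and homogeneous of degree one, and $J(f(\delta_0))=1$. Hence $J(f(Q))\le J(f(Q_0))+1/(1+\ell)+\epsilon$. As $\ell\to\infty$ and $\epsilon\to0$, we have $f_j(Q)\to f_j(Q_0)$, so $\liminf H(f(Q))\ge H(f(Q_0))$.

The discretizations of $\mu_Q$ have independent, identically distributed weights, and so $B_n=\bar B_n$ for them. By Lemma~\ref{lem:lower} and~\eqref{eq:cells},
\begin{equation}
\liminf_n\,n\sup_{\pi\in\mathcal I}B_n(\pi)\ge C.\label{eq:lower}
\end{equation}

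\subsection{Value of the constant}

\begin{lemma}
\label{lem:value}
$0.3042\le C\le0.32$.
\end{lemma}
\begin{IEEEproof}
For $Q=\delta_\lambda$ we have $J=1-\lambda e^{-\lambda}$, and so
\[
H=\lambda e^{-\lambda}-e^{-2\lambda}+\frac{(1-\lambda)^2e^{-2\lambda}}{1-\lambda e^{-\lambda}}.
\]
At $\lambda=1.56$ this is $0.30425\ldots$.

For the upper bound, let $Q\ne0$, $m=f_1$ and $v=2f_2$. We have $\sum_{j\ge2}d_j=v$ and
\[
\sum_{j\ge2}f_j\le\max_{\lambda>0}\frac{1-(1+\lambda)e^{-\lambda}}\lambda<0.3.
\]
Indeed, the maximizer solves $e^\lambda=1+\lambda+\lambda^2$ and exceeds $1.78$, and the maximum is $\lambda/(1+\lambda+\lambda^2)$. By the Cauchy-Schwarz inequality,
\begin{equation}
H\le v-m^2+\frac{(m-v)^2}{(m-v)^2/m+10v^2/3}.\label{eq:two}
\end{equation}

Suppose $v<m$. With $t=v/(m-v)$ and $k=10m/3$, the right side of~\eqref{eq:two} equals
\[
m-m^2+\frac{mt(1-kt)}{(1+t)(1+kt^2)}.
\]
Since $(4k+1)t(1-kt)\le1+t$, this is at most $\frac14+\frac{3m}{40m+3}\le\frac14+\frac3{43}<0.32$.

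Suppose $v\ge m$, and write $m=e^{-\lambda}$. Jensen's inequality for $-z\log z$, with any mass lacking from $Q$ placed at $z=0$, gives $v\le\lambda e^{-\lambda}$. In particular $\lambda\ge1$. The right side of~\eqref{eq:two} increases with $v\ge m$, so
\[
H\le\lambda e^{-\lambda}-e^{-2\lambda}+\Big(e^\lambda+\frac{10\lambda^2}{3(\lambda-1)^2}\Big)^{-1}.
\]
For $\lambda\ge2.3$ this is at most $2.3e^{-2.3}+(e^{2.3}+10/3)^{-1}<0.31$. For $1\le\lambda\le2.3$, use $(a+b)^{-1}\le0.2^2/a+0.8^2/b$ and $(\lambda-1)/\lambda^2\le1/4$ to get
\[
H\le h(\lambda)\triangleq(\lambda+0.04)e^{-\lambda}-e^{-2\lambda}+0.048(\lambda-1).
\]
On this interval $h''=(\lambda-1.96)e^{-\lambda}-4e^{-2\lambda}<0$. Also $h(1.6)<0.3192$ and $|h'(1.6)|<0.0004$. The tangent at $1.6$ shows that $h<0.32$.
\end{IEEEproof}

Lemmas~\ref{lem:upper} and~\ref{lem:value}, together with~\eqref{eq:cells} and~\eqref{eq:lower}, prove our main result.

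\begin{theorem}
\label{thm:ind}
With $H$ as in~\eqref{eq:H} and $C=\sup_{f\in\mathcal F}H(f)\in[0.3042,0.32]$,
\[
\sup_{\pi\in\mathcal I}B_n(\pi)=\frac Cn+o\left(\frac1n\right).
\]
The same asymptotics hold when the weights are required to be identically distributed on a finite alphabet of unrestricted size. The upper bound also holds uniformly over all normalized completely random measures on $[0,1)$.
\end{theorem}

\subsection{Adding a common variable to the weights}

Let $Q$ be any probability measure on $[0,\infty)$, and let
\[
\mu=\mu_Q+n\Delta\,\mathrm{Leb},
\]
where $\Delta$ is an independent exponential variable with mean $\epsilon$. Diffuse components of this kind were used in~\cite{CCO} to model an excess of singletons. The discretization of $\mu$ into $k$ cells has weights $W_u+n\Delta/k$, with the $W_u$ independent and identically distributed.

Put $t_\Delta=1/(1+\Delta)$ and $m_\Delta=f_1(t_\Delta)+t_\Delta\Delta$. The law of large numbers, conditionally on $\Delta$, gives $\tau\to t_\Delta$ and $\Phi_1/n\to m_\Delta$ in probability.

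At a fixed time $t$, the variable $\Delta$ affects the profile only through $\Phi_1$, which is Poisson with mean $\Lambda=nf_1(t)+nt\Delta$. So, given $\tau=t$ and $\Phi$, the variable $\Lambda$ has the gamma law with shape $\Phi_1+1$ and rate $1+1/(nt\epsilon)$, conditioned to exceed $nf_1(t)$. The threshold lies below the mean by an amount of order $n$, since $\Phi_1/n-f_1(\tau)\to t_\Delta\Delta>0$. The truncation thus removes only an exponentially small tail, and the conditional mean and variance of $\Lambda$ are both $n(m_\Delta+o_P(1))$.

Given $\tau$ and $\Phi$, the variable $L$ is $\Lambda$ plus an independent centered variable of variance $2nf_2(\tau)$. Hence $M_0=L/\Gamma\to m_\Delta$ in probability. The first equality in~\eqref{eq:exact} holds for every prior, and $\E\var(L\mid\Phi)\ge\E\var(L\mid\Phi,\tau)$. By Fatou's lemma,
\[
\liminf_nn\bar B_n(\mu)\ge\E\big[2f_2(t_\Delta)+m_\Delta-m_\Delta^2\big].
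\]
The right side tends to $V(f(Q))$ as $\epsilon\to0$, and $V(f(Q))=K$ for the best point mass $Q$. By~\eqref{eq:cells} and the worst-case risk of $\MGT$, we obtain the following.

\begin{theorem}
\label{thm:floor}
Consider the priors on finite alphabets with $p(u)\propto W_u+W_*$, where the $W_u\ge0$ are independent and identically distributed and $W_*>0$ is independent of them. The supremum of $B_n$ over these priors is $K/n+o(1/n)$.
\end{theorem}

The minimax lower bound $K$ is due to~\cite{YY}. Theorems~\ref{thm:ind} and~\ref{thm:floor} add that a prior attaining it must have dependent weights, and that one additive variable supplies enough dependence. When $Q$ is exponential with rate one, $\mu_Q$ normalizes to a Dirichlet process, and the same device raises the constant from $1/8$ to $V(f(Q))=1/2$ as $\epsilon\to0$.

\section{Risk of Count-Blind Priors}
\label{sec:blind}

Let $\pi\in\mathcal S_n$ have Bayes estimator $\hat M_0(S)$. By orthogonality of conditional expectation,
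\[
\E(\MGT-M_0)^2=B_n(\pi)+\E(\MGT-\hat M_0(S))^2.
\]
Conditioning on $p$ and $S$ in the last term gives a bound that no longer involves the prior:
\begin{equation}
B_n(\pi)\le\sup_p\Big\{R_n(\MGT,p)-\frac1{n^2}\E_p\var_p(\Phi_1\mid S)\Big\}.\label{eq:pyth}
\end{equation}
We need a lower bound on the conditional variance for every $p$.

\subsection{Lower bound on the conditional variance}

Let $N^+$ be a Poisson variable with parameter $\lambda$, conditioned to be positive. Define
\[
r(\lambda)\triangleq\frac{1-e^{-\lambda}}\lambda\min_{d\in\mathbb R}\var\big(\I(N^+=1)+dN^+\big).
\]
Write $z=e^{-\lambda}$, $a=1-z$ and $b=1-z-\lambda z$. The variances of $\I(N^+=1)$ and $N^+$ are $\lambda zb/a^2$ and $\lambda b/a^2$, and their covariance is $-\lambda(a^2-b)/a^2$. Therefore
\begin{equation}
r(\lambda)=2a-b-\frac{a^3}b=(1+\lambda)z-z^2-U(\lambda).\label{eq:r}
\end{equation}
Since $r\ge0$ and $U\ge0$, the function $r$ is bounded and tends to zero at $0$ and at $\infty$.

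\begin{lemma}
\label{lem:condvar}
Uniformly in $p$, $\ \E_p\var_p(\Phi_1\mid S)\ge n\int r\,dQ_p-o(n)$.
\end{lemma}
\begin{IEEEproof}
Take any sequence of distributions $p=p_n$ and fix $\delta\in(0,1)$. Let $\lambda_u=np(u)$ and $A=\{u:\delta\le\lambda_u\le1/\delta\}$. Since $r$ vanishes at both ends, it suffices to prove the bound with $\sum_{u\in A}p(u)r(\lambda_u)$ in place of the integral. Passing to a subsequence, assume that $|A|/n\le1/\delta$ converges. If the limit is zero, this sum tends to zero. So assume the limit is positive.

Under $\PP^\circ$, let the $N_u$ be independent Poisson variables with means $\lambda_u$, and let $N=\sum_uN_u$. The sample counts have law $\PP^\circ(\cdot\mid N=n)$, and $\PP^\circ(N=n)\ge1/(3\sqrt n)$. Let $\mathcal G$ be generated by $S\cap A$ and the counts outside $A$. For $u\in A$ put
\[
\eta_u=\I(N_u=1)+dN_u-c_u.
\]
Choose $d$ so that $\sum_{u\in A}(1-e^{-\lambda_u})\cov^\circ(\eta_u,N_u\mid N_u\ge1)=0$, and then $c_u$ so that $\E^\circ[\eta_u\mid N_u\ge1]=0$. These constants are bounded in terms of $\delta$.

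Let $Y=n^{-1/2}\sum_{u\in S\cap A}\eta_u$. On $\{N=n\}$, both $S$ and $\Phi_1-\sqrt nY$ are determined by $\mathcal G$. Hence
\begin{equation}
\E_p\var_p(\Phi_1\mid S)\ge n\,\E_p\var_p(Y\mid\mathcal G).\label{eq:refine}
\end{equation}
By the definition of $r$,
\[
\sigma_n^2\triangleq\frac1n\sum_{u\in A}(1-e^{-\lambda_u})\var^\circ(\eta_u\mid N_u\ge1)\ge\sum_{u\in A}p(u)r(\lambda_u).
\]
We may assume that $\sigma_n^2\to\sigma^2$, and that the same sum with $N_u$ in place of $\eta_u$ tends to some $s^2$.

We handle the conditioning on $N=n$ by Fourier inversion, as in~\cite{Holst}. Let
\[
\chi(\theta,y)=\E^\circ\Big[\exp\Big(i\theta Y+iy\frac{N-\E^\circ[N\mid\mathcal G]}{\sqrt n}\Big)\,\Big|\,\mathcal G\Big].
\]
Given $\mathcal G$, the counts in $S\cap A$ are independent positive Poisson variables with bounded third moments. A second-order expansion, and the law of large numbers for the indicators $\I(u\in S)$, show that $\chi(\theta,y)\to e^{-(\theta^2\sigma^2+y^2s^2)/2}$ in $\PP^\circ$-probability.

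Each of these counts takes the values $1$ and $2$ with probabilities bounded away from zero. Its factor in $\chi$ therefore has modulus at most $1-c_1[1-\cos((y+(d-1)\theta)/\sqrt n)]$. The events $u\in S$ are independent with probabilities bounded away from zero, and $|A|$ has order $n$. Thus
\[
\E^\circ|\chi(\theta,y)|\le\exp(-c_2y^2+c_3\theta^2),\qquad|y|\le\pi\sqrt n,
\]
for positive constants $c_i$ independent of $n$. Fourier inversion and dominated convergence now give
\begin{align*}
\E_p\big|\E_p[e^{i\theta Y}\mid\mathcal G]-e^{-\theta^2\sigma^2/2}\big|
&=\frac{\E^\circ\big|\E^\circ[(e^{i\theta Y}-e^{-\theta^2\sigma^2/2})\I(N=n)\mid\mathcal G]\big|}{\PP^\circ(N=n)}\\
&\le\int_{-\pi\sqrt n}^{\pi\sqrt n}\E^\circ\big|\chi(\theta,y)-e^{-\theta^2\sigma^2/2}\chi(0,y)\big|\,dy\to0.
\end{align*}
Every random variable $Y$ satisfies $\theta^2\var Y\ge1-|\E e^{i\theta Y}|^2$. Applying this conditionally,
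\[
\liminf_n\E_p\var_p(Y\mid\mathcal G)\ge(1-e^{-\theta^2\sigma^2})/\theta^2.
\]
Let $\theta\to0$ and use~\eqref{eq:refine}.
\end{IEEEproof}

\subsection{Maximizing over distributions}

It remains to show that uniform distributions maximize the resulting bound.

\begin{lemma}
\label{lem:jensen}
For every probability measure $Q$ on $(0,\infty)$, $\ V(f(Q))-\int r\,dQ\le K_1$.
\end{lemma}
\begin{IEEEproof}
Let $\Psi(z)=U(-\log z)+z^2$ for $z\in(0,1)$. In the notation of~\eqref{eq:r}, $U=a^3/b-a^2$, and
\[
b=a+(1-a)\log(1-a)=a^2I(a),\qquad I(a)\triangleq\int_0^1\frac{1-t}{1-at}\,dt.
\]
Thus $\Psi=1-2a+a/I(a)$. The Cauchy-Schwarz inequality gives $2(I')^2\le II''$, so $1/I$ is concave. It is also decreasing, so $(a/I)''=2(1/I)'+a(1/I)''\le0$. Hence $\Psi$ is concave. With $m=f_1(Q)$, \eqref{eq:r} and Jensen's inequality give
\[
V(f(Q))-\int r\,dQ=\int\Psi(e^{-\lambda})\,Q(d\lambda)-m^2\le\Psi(m)-m^2=U(-\log m)\le K_1.
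\]
\end{IEEEproof}

By~\eqref{eq:GT}, \eqref{eq:pyth} and Lemmas~\ref{lem:condvar} and~\ref{lem:jensen}, we have $nB_n(\pi)\le K_1+o(1)$ uniformly over $\mathcal S_n$.

Conversely, the uniform distribution on a finite set $E$ has likelihood $|E|^{-n}\I(S\subset E)$. So every prior on such distributions is count-blind. On a countable alphabet, the $[0,1]$-valued estimators form a compact convex set, and the risk at a finitely supported $p$ is continuous and convex on this set. By the minimax theorem~\cite{Sion}, the supremum of the Bayes risk over finite mixtures of uniform distributions equals the minimax risk over uniform distributions. The latter is $(K_1+o(1))/n$ by~\cite{ABKS}. This proves the following.

\begin{theorem}
\label{thm:blind}
With $K_1=0.5700\ldots$ as in~\eqref{eq:K1},
\[
\sup_{\pi\in\mathcal S_n}B_n(\pi)=\frac{K_1}n+o\left(\frac1n\right).
\]
In particular, every sequence of Gibbs-type priors $\pi_n$ satisfies $\limsup_nnB_n(\pi_n)\le K_1$.
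\end{theorem}

\section{Summary and Future Directions}

We found the best leading constants that three classes of priors can give for missing mass estimation. They are $4/27$ for Dirichlet priors, $C\in[0.3042,0.32]$ for independent weights, and $0.5700\ldots$ for count-blind priors. All three are below the minimax constant $0.6080\ldots$, which is reached once a common variable is added to independent weights.

Two questions remain. The formula for $C$ is exact, but we have only bracketed its numerical value, and we do not know which $Q$ maximizes $H$. It would also be interesting to find the constant for identically distributed weights on a random number of symbols. That class contains the mixtures of uniform distributions, so its constant lies between $K_1$ and $K$.

\end{document}
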